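# AuditExplore: Computationally-Efficient Exploration in Contextual Linear Bandits with Reactive Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Oracle-efficient algorithms for linear bandits have recently reached the nearly optimal regret $\widetilde O(d\sqrt T)$, but only for action sets fixed before the interaction (Anonymous, 2026; Gopalan, 2026). When the sets can react to what the learner plays, the published oracle-efficient bounds are $\widetilde O(d^{3/2}\sqrt T)$. We remove the extra $\sqrt d$. Our algorithm has $\widetilde O(d\sqrt T)$ regret with high probability against any adversary that knows the parameter and sees every past action, but not the rewards. For arbitrary compact sets, it averages logarithmically many plain linear optimizations per round. For convex sets with a constrained oracle, it uses polylogarithmically many calls in every round. The algorithm acts on one estimate and audits it against a chain of held-out estimates. Corrections pass through a Gaussian channel, whose information leakage is bounded by a Gaussian width. The total weight of the corrections decays geometrically along the chain, so the last estimate is never exposed.

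## 1 Introduction

In a contextual linear bandit, a learner is shown a set $A_t\subseteq\mathbb R^d$, plays $X_t\in A_t$, and receives a noisy reward with mean $\langle\theta,X_t\rangle$. The sets are often too large to list, and they often depend on earlier decisions. A recommended item leaves a user's catalog, a chosen route uses up capacity, and a supplier revises its offers after seeing past purchases. A method for such problems has to work through optimization over $A_t$ and tolerate this feedback.

Nearly optimal regret is known under either requirement alone. Optimism attains $\widetilde O(d\sqrt T)$ for adaptively chosen sets, but its action selection is intractable in general (Dani et al., 2008; Abbasi-Yadkori et al., 2011). GWidExplore attains the same rate with polylogarithmically many constrained linear optimizations per round, provided the sets are convex and the whole sequence is fixed in advance (Anonymous, 2026, Theorem 3.5). Thompson sampling meets both requirements, with regret $\widetilde O(d^{3/2}\sqrt T)$ (Agrawal and Goyal, 2013).

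The obstacle is that actions reveal estimates. For example, the maximizer over a ball discloses the direction of the objective. An adversary that knows $\theta$ can then offer two actions whose difference is aligned with the estimation error. The error in comparing them is about $\sqrt d$ standard deviations, while their Gaussian width is about one. We show that this loss can be avoided: $\widetilde O(d\sqrt T)$ regret is attainable efficiently when each $A_t$ is an arbitrary function of the past actions. Section 3 gives the exact statement.

The algorithm divides its rewards among a few layers and explores by Gaussian perturbation of a single center. In each round it checks that consecutive layers agree on the nearly optimal actions. A disagreement yields a witness vector. Using the witness directly could reveal the held-out rewards. The algorithm therefore adds Gaussian noise to it, denoises by optimizing over the current set, and corrects the center using the result.

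The proof compares what a correction reveals with what it certifies. A correction of weight $\omega$ reveals $O(\omega)$ nats. It also certifies a correlation with the reward noise that would take a larger multiple of $\omega$ nats to produce. The corrections above a layer must therefore be paid for by leakage at that layer, and their weight roughly halves from one layer to the next. Section 4 describes the algorithm, Section 5 outlines the analysis, and the appendices contain the full proofs.

## 2 Related work

**The statistical-computational gap.** The efficient methods of Dani et al. (2008), Agrawal and Goyal (2013), and Zhu et al. (2022) have $\widetilde O(d^{3/2}\sqrt T)$ regret. The closest work is GWidExplore (Anonymous, 2026), whose main theorem we extend. From it we take Gaussian width as the measure of uncertainty (see also Katz-Samuels et al., 2020) and one-bit quantization as the treatment of history-dependent noise. Its layers, like those of Auer (2002), rely on exact independence, which reactive sets destroy.

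**Thompson sampling and related randomized methods.** For one fixed set, Gopalan (2026) obtains $O(d\sqrt T)$ expected regret with one oracle call per round. That analysis also measures errors relative to suboptimality gaps and compares reward noise with Gaussian noise in convex order.

**Adaptive contexts.** Covariates that depend on past responses make the estimation of a linear functional harder (Lattimore, 2023). Jin (2026) shows that fully adaptive menus of polynomial size have minimax regret $\widetilde\Theta(d^{3/4}\sqrt T)$. These results are statistical and do not concern oracle access.

**Adaptive data analysis.** Reusing a holdout by reporting only significant disagreements is due to Dwork et al. (2015) and Blum and Hardt (2015). Bounding the number of reports by a learner's mistake bound goes back to private query release (Hardt and Rothblum, 2010). Our change of measure is a maximal-leakage argument (Esposito et al., 2021).

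**Gaussian width and coding.** The leakage of a Gaussian channel with inputs in a set is the logarithm of the set's Shtarkov integral. For convex sets this integral is the Wills functional, as studied by Mourtada (2023). We bound it using the inequality of McMullen (1991) and Vitale (1996).

## 3 Problem Setup and Main Result

**Notation.** We write $\mathbb B^d$ for the Euclidean unit ball and $\|x\|_M=\sqrt{x^\top Mx}$. The vector $G$ is standard Gaussian in $\mathbb R^d$, with density $\varphi$. The letter $C$ denotes universal constants.

**Protocol.** In round $t=1,\dots,T$, the learner gets access to $A_t$, plays $X_t\in A_t$, and observes $Y_t=\langle\theta,X_t\rangle+\eta_t$. It knows $d$, $T$, $\sigma$ and $\delta$.

**Regret.** We bound $R_T=\sum_{t=1}^T\big(\max_{x\in A_t}\langle\theta,x\rangle-\langle\theta,X_t\rangle\big)$.

**Assumption 3.1 (Bounded parameter).** The parameter is fixed and $\|\theta\|\le1$.

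**Assumption 3.2 (Reactive action sets).** We have $A_t=\mathcal A_t(X_1,\dots,X_{t-1})$ for fixed rules $\mathcal A_t$ whose values are nonempty compact subsets of $\mathbb B^d$.

The rules are unknown to the learner and otherwise unrestricted. They may depend on $\theta$ and on the algorithm. Constant rules give the oblivious model of Anonymous (2026). Randomized rules are covered by conditioning on a seed drawn before the interaction.

**Assumption 3.3 (Conditionally sub-Gaussian noise).** Let $\mathcal F_t$ contain everything realized before $\eta_t$. Then $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_t]\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\mathbb R$. The noise law may depend on the entire past. Each fresh draw of the learner is independent of that past.

**Assumption 3.4 (Linear-optimization oracle).** In round $t$, a *plain* query $q\in\mathbb R^d$ returns $\mathcal O_t(q)\in\arg\max_{x\in A_t}\langle q,x\rangle$. A *constrained* query, when available, maximizes over a nonempty intersection of $A_t$ with finitely many halfspaces. Each answer is a measurable function of the query and of $X_1,\dots,X_{t-1}$.

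The constrained oracle is the one assumed by Anonymous (2026). As in that paper, arithmetic, matrix factorizations and random draws are exact.

**Main result.** Let
$$\Lambda:=\lceil4\log(8T/\delta)\rceil .$$

**Theorem 3.5 (Main result).** *Let $d\ge1$, $T\ge2$, $\sigma\ge0$ and $\delta\in(0,1/2)$. Under Assumptions 3.1–3.4, AuditExplore has the following guarantees.*

(i) (Regret) *In either implementation below, with probability at least $1-\delta$,*
$$R_T\le C(1+\sigma)\,\Lambda^2\log^2(d\Lambda)\,\sqrt{d(d+\Lambda)T}.$$
*In particular, $R_T\le(1+\sigma)\,d\sqrt T\,\operatorname{polylog}(T/\delta)$.*

(ii) (Plain oracle) *On the same event, the plain implementation makes at most $7\Lambda$ calls per round, plus at most $16\Lambda\min\{d^2\Lambda^2,T\}$ further calls over the whole run.*

(iii) (Constrained oracle) *If the sets are convex, the constrained implementation deterministically makes at most $C\Lambda^3$ calls in every round, each with at most $2d$ halfspaces.*

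*All other computation costs $\operatorname{poly}(d,\Lambda)$ per oracle call.*

*Remark 3.6 (Optimality and scope).* The lower bound $\Omega(d\sqrt T)$ for $T\ge d^2$ holds on a fixed ball (Lattimore and Szepesvári, 2020, Theorem 24.2), so (i) is optimal up to logarithms.

Compared with GWidExplore, the theorem drops obliviousness, and part (ii) also drops convexity and constrained queries. There are two costs. The regret bound is larger by a factor of at most $C\Lambda\log^2(d\Lambda)$, and the per-round guarantee in (iii) uses $2d$ halfspaces instead of $O(\log T)$. The theorem does not cover sets that depend directly on the realized rewards or on the learner's oracle queries.

## 4 Algorithm

AuditExplore keeps $m+1$ ridge estimates, fitted on disjoint sets of rounds. It acts on the estimate of layer $0$, shifted by accumulated corrections. The other estimates are used only to decide on those corrections.

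If $T<\max\{d^2,\Lambda\}$, the algorithm always plays $\mathcal O_t(0)$, and $R_T\le2T$ proves the theorem. From now on, $T\ge\max\{d^2,\Lambda\}$.

### 4.1 Notation and Parameters for the Algorithm

**Parameters.** Set
$$B=1+\sigma\sqrt{2\Lambda},\qquad m=\lceil\log_2(8d^2\Lambda)\rceil,\qquad \tau=23\Lambda,\qquad \beta=4(m+1)\tau,$$
$$\omega_j=2^j\Lambda,\qquad J=\lceil\log_2(T/\Lambda)\rceil,\qquad \rho=\sqrt d+\sqrt{2\Lambda}.$$
Since $\Lambda\ge4\log(16T)$, these satisfy
$$\Lambda\ge14,\qquad m+1\le\Lambda,\qquad J\le0.37\Lambda,\qquad T\le\omega_J<2T.\tag{4.1}$$

**Definition 4.1 (Local set).** Given a center $c$ and a tolerance $\varepsilon>0$, let $a=\mathcal O_t(c)$. For $x\in A_t$, let $\Delta(x)=\langle c,a-x\rangle\ge0$. Define
$$y(x)=\frac{\beta\,(x-a)}{2(\varepsilon+\Delta(x))},\qquad K=\operatorname{conv}y(A_t),\qquad |q|_K=\max_{u\in K}|\langle q,u\rangle|.$$

The set $K$ is compact and contains $0$. The seminorm $|\cdot|_K$ measures comparison errors relative to the estimated gaps.

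### 4.2 Algorithm Description

**Recording a reward.** The learner clips $Y_t$ to $[-B,B]$ and draws $Z_t\in\{-1,1\}$ whose mean is the clipped value divided by $B$. It keeps only $Z_t$. The regressions therefore estimate $\vartheta:=\theta/B$.

**Layer states.** Each round is assigned to one layer $k\in\{0,\dots,m\}$, where it is first *pending* and later *committed*. With sums over the layer's committed rounds, put
$$V_k=I_d+\sum_sX_sX_s^\top,\qquad \hat\theta_k=V_k^{-1}\sum_sX_sZ_s.$$
A layer commits all its pending rounds as soon as this would at least double $\det V_k$. Let $\bar\theta$ be $\hat\theta_0$ with each coordinate rounded to the nearest multiple of $1/T$.

Each layer $k\ge1$ also has a correction vector $z_k$, initially zero. Define
$$S_k=V_{k-1}^{-1}+V_k^{-1},\qquad S=\sum_{k=0}^mV_k^{-1},$$
$$c=\bar\theta+\sum_{k=1}^mS_kz_k,\qquad r_k=\hat\theta_k-\hat\theta_{k-1}-S_kz_k.\tag{4.2}$$
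The residuals $r_k$ telescope:
$$\hat\theta_m-c=(\hat\theta_0-\bar\theta)+\sum_{k=1}^mr_k.\tag{4.3}$$

**Algorithm 1** AuditExplore, round $t$

1. *Propose.* Compute (4.2) and $a=\mathcal O_t(c)$. For $i=1,\dots,2\Lambda$, draw a standard Gaussian $G_i$ and put
$$q_i^\pm=c\pm\beta S^{1/2}G_i,\qquad x_i^\pm=\mathcal O_t(q_i^\pm).$$
Set $\varepsilon=1/T+\max_{i,\pm}\langle q_i^\pm,x_i^\pm-a\rangle$, which determines $K$. Let $X_t$ maximize $\|x\|_S$ among $a$ and the points $x_i^\pm$.

2. *Audit.* If $|r_k|_K\le\tau$ for every $k$, report **quiet** and go to step 4. Otherwise take the largest violating $k$ and a witness $y\in K$ with $|\langle r_k,y\rangle|>\tau$.

3. *Correct.* Set $\hat y_{-1}=0$. For $j=0,\dots,J$:
   - Form $W_j=\omega_jS^{1/2}y+G_j'$ with a fresh standard Gaussian $G_j'$.
   - Compute $\hat y_j=\mathrm{Decode}_j(W_j,\hat y_{j-1})\in K$ and $u_j=\hat y_j-\hat y_{j-1}$.
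   - If $|\langle r_k,u_j\rangle|>5\sqrt{\omega_j}\,\|u_j\|_{S_k}$, let $\varsigma=\operatorname{sign}\langle r_k,u_j\rangle$ and add $v=5\varsigma\sqrt{\omega_j}\,u_j/\|u_j\|_{S_k}$ to $z_k$. Report $(k,j,\varsigma,W_0,\dots,W_j)$ and go to step 4.

   If no $j$ is accepted, report **fail**.

4. *Play.* Play $X_t$ and record $Z_t$. Assign the round to a layer maximizing $\|X_t\|_{V_k^{-1}}$, and commit if required.

Ties are broken by index. Throughout a round, $c$, $S$, $r_k$ and $K$ denote the values from step 1. Appendix A implements the audit and Decode. The decoder approximately solves least squares over $K$ and has no access to $y$ or $r_k$.

An update in step 3 is a *correction at layer $k$ of weight $\omega_j$*. For $k\ge1$, let $N_k$ be the total weight of the corrections at layers $k,\dots,m$ over the whole run. Put $N_0=N_1+d^2\Lambda^2$.

*Remark 4.2 (The public record).* The reports serve only the analysis. The *public record* consists of the draws $G_i$, the decoder's random rotations, the reports, and the successive values of $\bar\theta$. By induction and Assumptions 3.2 and 3.4, it determines every action, action set, layer assignment and commit, and all of $V_k,z_k,c,\varepsilon,K$. It does not list the rewards, the witnesses, or the draws $G_j'$.

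## 5 Analysis Overview

Quantization lets us work in an ideal model in which $Z_t$ has conditional mean exactly $\langle\vartheta,X_t\rangle$ (Appendix B.1). Call a round *calibrated* if
$$\max_{u\in K}\|u\|_S\le1\qquad\text{and}\qquad\mathbb E_G\,|S^{1/2}G|_K\le1.\tag{5.1}$$
The choice of $\varepsilon$ makes every round calibrated with high probability (Appendix B.2).

**Each correction fits part of the noise.** A difference $\hat\theta_k-\hat\theta_{k-1}$ is a linear function of a vector $\zeta$ that lists the reward errors and ridge biases. The corrections are perceptron steps toward $\zeta$. Those above layer $k$ add up to a public vector $p$, supported on the data of layers $k,\dots,m$, with
$$25N_{k+1}\le2\langle\zeta,p\rangle-\tfrac12\|p\|^2.\tag{5.2}$$
Appendix B.3 proves this.

**Small width makes a correction available.** Under (5.1), the decoder recovers the witness to accuracy $O(\omega_j^{-1/2})$. If all increments $u_j$ were rejected, summing them would give $|\langle r_k,y\rangle|<\tau$, a contradiction. So with high probability no round reports fail (Appendix B.4).

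**Small width also limits leakage.** Under (5.1), the message $W_j$ leaks at most $\omega_j$ nats, however the witness was chosen. The run therefore has density at most $4e^{3N_k}$ relative to a run that never reads the rewards of layers $k,\dots,m$ (Appendix B.5).

**Corrections decay along the layers.** In that reference run, $p$ can be treated as fixed, and Hoeffding's lemma controls (5.2). Changing measure back gives
$$25N_{k+1}\le12N_k+6\Lambda\qquad(0\le k<m).\tag{5.3}$$
Hence $N_1\le d^2\Lambda^2$ and $N_m=0$. The last estimate then satisfies a fixed-design confidence bound (Appendix B.6).

**Combining the regret.** In a quiet round, (4.3) transfers the accuracy of $\hat\theta_m$ to $c$, and the regret is $\widetilde O(\sqrt d\,\|X_t\|_S)$. These terms sum to $\widetilde O(d\sqrt T)$. Only $\widetilde O(d^2)$ rounds are not quiet (Appendix B.7).

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or machine-checked.

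## A Subroutines

**Threshold queries.** For $q\in\mathbb R^d$, $\lambda\in\mathbb R$ and $x\in A_t$,
$$\langle q,y(x)\rangle>\lambda\iff\big\langle\tfrac\beta2q+\lambda c,\;x-a\big\rangle>\lambda\varepsilon.$$
One plain call therefore either finds $u\in K$ with $\langle q,u\rangle>\lambda$ or shows that none exists. Two calls audit a layer and supply a witness if there is one.

If $A_t$ is convex, then $K=y(A_t)$, because $y$ is linear-fractional with positive denominator. Clearing the denominator turns a halfspace constraint on $y(x)$ into one on $x$. So one constrained call answers the same question for $K$ intersected with a polyhedron.

**Approximate maximization.** Given a feasible point, bisect on $\lambda\in[-8T,8T]$ using $\lceil\log_2(16T)\rceil\le\Lambda$ threshold queries. Return the last point found, or the given point if none is found. The output is always feasible. If $|q|_K\le8T$, its value is within $1$ of the maximum.

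**Decode.** The two implementations differ only in the domain $D_j$ and the number of steps $n_j$.

- *Plain.* Take $D_j=K$ and $n_j=8\omega_j$.
- *Constrained.* Take $n_j=640\Lambda$ and $D_0=K$. At the start of each round, draw independent Haar orthogonal matrices $U_1,\dots,U_J$. For $j\ge1$, take
$$D_j=\Big\{u\in K:\ \|U_jS^{1/2}(u-\hat y_{j-1})\|_\infty\le\sqrt{80\Lambda/(d\omega_j)}\Big\}.$$

In both cases $\hat y_{j-1}\in D_j$, so every query is feasible. The decoder applies the Frank–Wolfe method (Jaggi, 2013) to
$$f_j(u)=\frac1{2\omega_j}\big\|W_j-\omega_jS^{1/2}u\big\|^2.$$
Start from $u^0=\hat y_{j-1}$. At step $i$, let $s^i$ be the approximate maximizer of $\langle-\nabla f_j(u^i),\cdot\rangle$ over $D_j$, and set $u^{i+1}=u^i+\frac2{i+2}(s^i-u^i)$. Return $\hat y_j=u^{n_j}$.

## B Proof of Theorem 3.5

We use three published facts.

**(F1) Gaussian concentration** (Boucheron et al., 2013). Let $f$ be 1-Lipschitz. Then $\mathbb Ee^{\lambda f(G)}\le e^{\lambda\mathbb Ef(G)+\lambda^2/2}$. If $\mathbb P(f(G)\le b)\ge1/2$, then $\mathbb P(f(G)>b+s)\le\mathbb P(\mathcal N(0,1)>s)$ for $s\ge0$, and hence $\mathbb Ef(G)\le b+1/\sqrt{2\pi}$. The first bound implies $\mathbb P(\|G\|>\rho)\le e^{-\Lambda}$.

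**(F2) Spherical caps** (Ball, 1997). A given coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $s>0$ in absolute value with probability at most $2e^{-ds^2/2}$.

**(F3) The Wills functional bound** (McMullen, 1991; Vitale, 1996). For nonempty compact convex $D\subset\mathbb R^d$,
$$\int\max_{u\in D}\varphi(w-u)\,dw=\mathbb E\exp\Big(\max_{u\in D}\big[\langle G,u\rangle-\tfrac12\|u\|^2\big]\Big)\le\exp\Big(\mathbb E\max_{u\in D}\langle G,u\rangle\Big).$$

### B.1 The ideal model

This step follows Anonymous (2026). Clipping changes the conditional mean of $Y_t$ by at most
$$\mathbb E\big[(|\eta_t|-\sigma\sqrt{2\Lambda})_+\,\big|\,\mathcal F_t\big]\le\sigma\sqrt{2/\Lambda}\;e^{-\Lambda}.$$
So, given the learner's earlier Gaussian draws, rotations and recorded signs, the probability of $Z_t=1$ is within $e^{-\Lambda}$ of $(1+\langle\vartheta,X_t\rangle)/2$. In the *ideal model* it equals this value.

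The sets, oracle answers and regret are functions of those draws and signs. Coupling the signs one at a time, the real and ideal runs agree except with probability $Te^{-\Lambda}$. Below, $\mathbb P$ is the ideal law.

### B.2 Calibration

**Lemma B.1.** *Given the past, a round is calibrated with probability at least $1-e^{-\Lambda}$.*

*Proof.* Let
$$F(G)=\max_{\pm}\max_{x\in A_t}\langle c\pm\beta S^{1/2}G,\,x-a\rangle,$$
and let $b$ be a median of $F(G)$. Since $\varepsilon\ge\max_iF(G_i)$, we have $\varepsilon\ge b$ except with probability $2^{-2\Lambda}\le e^{-\Lambda}$.

Suppose $\varepsilon\ge b$. By Definition 4.1, $F(G)\le\varepsilon$ is equivalent to $|S^{1/2}G|_K\le1/2$. This event thus has Gaussian measure at least $1/2$. For nonzero $u\in K$,
$$\tfrac12\le\mathbb P_G\big(|\langle S^{1/2}G,u\rangle|\le\tfrac12\big)\le\frac1{\sqrt{2\pi}\,\|u\|_S},$$
so $\|u\|_S\le1$. Hence $G\mapsto|S^{1/2}G|_K$ is 1-Lipschitz. By (F1), its mean is at most $1/2+1/\sqrt{2\pi}\le1$. ∎

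### B.3 Corrections as perceptron steps

Take a Euclidean space with one *round coordinate* for each $t\le T$, and one *ridge coordinate* $(k,i)$ for each layer $k$ and each $i\le d$. Define
$$\zeta_t=Z_t-\langle\vartheta,X_t\rangle,\qquad\zeta_{(k,i)}=-\vartheta_i.$$
Then $\|\zeta\|^2\le4T+m+1\le5T$. Each round coordinate belongs to the layer to which that round is assigned.

**Lemma B.2.** *The following hold on every run.*

(a) *At all times, $|\langle r_k,u\rangle|\le\sqrt{5T}\,\|u\|_S$ for all $k$ and $u$.*

(b) *For each $0\le k<m$, (5.2) holds for a vector $p$ that is a function of the public record and is supported on the coordinates of layers $k,\dots,m$.*

(c) *$N_1\le T$.*

*Proof.* At a given time, let $M_k$ be the matrix with column $e_i$ at $(k,i)$, column $X_s$ at each committed round $s$ of layer $k$, and zeros elsewhere. Then
$$M_kM_k^\top=V_k,\qquad\hat\theta_k-\vartheta=V_k^{-1}M_k\zeta.$$
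Different layers use disjoint coordinates. So $L_k:=V_k^{-1}M_k-V_{k-1}^{-1}M_{k-1}$ satisfies
$$L_k\zeta=\hat\theta_k-\hat\theta_{k-1},\qquad L_kL_k^\top=S_k.$$

Start with $p_k=0$. Whenever $v$ is added to $z_k$, add $L_k^\top v$ to $p_k$, using the current $L_k$. Committed columns never change, so every later matrix $M_k'$ satisfies $M_k'M_k^\top=V_k$. It follows that $M_kp_k=z_k$ and $M_{k-1}p_k=-z_k$ at all times. Therefore
$$r_k=L_k(\zeta-p_k).$$

A correction of weight $\omega$ has $\|v\|_{S_k}^2=25\omega$ and $\langle r_k,v\rangle>25\omega$. It decreases $\|\zeta-p_k\|^2$ by
$$2\langle r_k,v\rangle-\|v\|_{S_k}^2\ge25\omega.$$
In particular $\|\zeta-p_k\|\le\|\zeta\|$. Together with $\|L_k^\top u\|=\|u\|_{S_k}\le\|u\|_S$, this gives (a).

For (b), sum the decreases over all layers $l>k$. With the final vectors $p_l$,
$$25N_{k+1}\le\sum_{l>k}\big(2\langle\zeta,p_l\rangle-\|p_l\|^2\big).$$
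Let $p=\sum_{l>k}p_l$. Each $p_l$ is supported on layers $l-1$ and $l$, so $\|p\|^2\le2\sum_{l>k}\|p_l\|^2$. This proves (5.2).

The right side of (5.2) is at most $2\|\zeta\|^2\le10T$. Taking $k=0$ gives (c). ∎

### B.4 A violation produces a correction

**Lemma B.3.** *Given that a round is calibrated, it reports fail with probability at most $4d\Lambda e^{-\Lambda}$.*

*Proof.* Fix $K$, $S$, $r_k$ and the witness $y$. These are independent of the round's $G_j'$ and $U_j$. For the analysis, run all scales $j=0,\dots,J$. We prove by induction that
$$\|\hat y_j-y\|_S^2\le20/\omega_j,\tag{B.1}$$
excluding probability at most $(2d+2)e^{-\Lambda}$ per scale. Write $\omega=\omega_j$ and $f=f_j$.

*The domain contains the witness.* This is immediate when $D_j=K$. Otherwise the induction hypothesis gives $\|y-\hat y_{j-1}\|_S^2\le40/\omega$, and $U_j$ is independent of this vector. By (F2), $y\in D_j$ except with probability $2de^{-\Lambda}$.

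*The decoder fits almost as well as the witness.* Except with probability $e^{-\Lambda}$, $\|G_j'\|\le\rho$. Then (5.1) gives, for every $u\in K$,
$$|\nabla f(u)|_K\le\|W_j-\omega S^{1/2}u\|\le\rho+2\omega\le8T.$$
So each approximate maximization has error at most $1$.

Let $\kappa$ be $\omega$ times the squared $\|\cdot\|_S$-diameter of $D_j$. We have $\kappa\le4\omega$ when $D_j=K$, and $\kappa\le320\Lambda$ otherwise. In both implementations, therefore, $n_j\ge2\kappa$.

Put $h_i=f(u^i)-f(y)-1$ and $\gamma_i=2/(i+2)$. Since $y\in D_j$ and $f$ is convex,
$$\langle\nabla f(u^i),s^i-u^i\rangle\le\langle\nabla f(u^i),y-u^i\rangle+1\le-h_i.$$
Expanding the quadratic gives $h_{i+1}\le(1-\gamma_i)h_i+\gamma_i^2\kappa/2$. By induction, $h_i\le2\kappa/(i+2)$ for $i\ge1$. Thus $f(\hat y_j)\le f(y)+2$.

*A good fit is close to the witness.* Apply (F3) to $\frac\omega2S^{1/2}(K-y)$, whose expected Gaussian maximum is at most $\omega/2$ by (5.1). By Markov's inequality, except with probability $e^{-\Lambda}$, every $u\in K$ satisfies
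$$\tfrac\omega2\langle G_j',S^{1/2}(u-y)\rangle-\tfrac{\omega^2}8\|u-y\|_S^2\le\tfrac\omega2+\Lambda\le\tfrac32\omega.$$
Consequently,
$$f(u)-f(y)=\tfrac\omega2\|u-y\|_S^2-\langle G_j',S^{1/2}(u-y)\rangle\ge\tfrac\omega4\|u-y\|_S^2-3.$$
Taking $u=\hat y_j$ proves (B.1).

*Some scale is accepted.* By (5.1), $\|u_0\|_S\le1$. By (B.1), for $j\ge1$,
$$\|u_j\|_S\le\frac{\sqrt{20}+\sqrt{40}}{\sqrt{\omega_j}}\le\frac{11}{\sqrt{\omega_j}}.$$
Lemma B.2(a) and $\omega_J\ge T$ give $|\langle r_k,y-\hat y_J\rangle|\le10$. Now $y=\sum_ju_j+(y-\hat y_J)$ and $S_k\preceq S$. If every scale were rejected, then by (4.1),
$$|\langle r_k,y\rangle|\le5\sqrt\Lambda+55J+10<23\Lambda=\tau.$$
This contradicts the choice of $y$. ∎

Let $\mathcal E$ be the event that every round is calibrated and none reports fail. It is determined by the public record.

### B.5 Bounding the leakage

**Lemma B.4.** *For each $k\in\{0,\dots,m\}$ there is a law $\mathbb Q_k$ for the pair (public record, $Z_1,\dots,Z_T$) with two properties.*

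(a) *Under $\mathbb Q_k$, given the public record, the signs $Z_t$ assigned to layers $k,\dots,m$ are independent with means $\langle\vartheta,X_t\rangle$.*

(b) *For every nonnegative measurable function $\Phi$ of the pair,*
$$\mathbb E_{\mathbb P}\big[\mathbf 1_{\mathcal E}\,e^{-3N_k}\Phi\big]\le4\,\mathbb E_{\mathbb Q_k}\big[\mathbf 1_{\mathcal E}\Phi\big].$$

*Proof.* First let $k\ge1$. Define $\mathbb Q_k$ by changing only how reports are generated.

- With probability $1-1/T$, run steps 2 and 3 on layers $1,\dots,k-1$ alone.
- With probability $1/T$, draw $(l,j,\varsigma)$ uniformly from $\{k,\dots,m\}\times\{0,\dots,J\}\times\{\pm1\}$. Then draw $W_0,\dots,W_j$ independently, where $W_i$ has density
$$\frac1{\mathcal W_i}\max_{u\in K}\varphi(w-\omega_iS^{1/2}u)$$
and $\mathcal W_i$ is the normalizing constant. Decode this report and apply its correction, taking $v=0$ if $u_j=0$.

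An audit at layer $l<k$ uses only the rewards of layers $l-1$ and $l$. The action sets depend only on past actions. So under $\mathbb Q_k$ the signs of layers $k,\dots,m$ are never read, and they can be drawn after the public record is complete. This proves (a).

For (b), compare the conditional laws of the report in a calibrated round, given the same public record and signs so far. There are two cases other than fail.

*A correction at a layer $l\ge k$.* Under $\mathbb P$, the witness $y\in K$ is determined by the conditioning. The density of the report is $\prod_{i\le j}\varphi(W_i-\omega_iS^{1/2}y)$ times an indicator. By (F3) and (5.1), $\mathcal W_i\le e^{\omega_i}$. The ratio of the two densities is thus at most
$$2Tm(J+1)\prod_{i\le j}\mathcal W_i\le e^{\Lambda}e^{2\omega_j}\le e^{3\omega_j}.$$

*Quiet, or a correction at a layer below $k$.* Under $\mathbb P$, this can happen only if layers $k,\dots,m$ all pass the audit. In that case the report has the law of the audit restricted to the lower layers. The ratio is at most $(1-1/T)^{-1}$.

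All other conditional laws coincide. Multiplying over rounds, the density ratio on $\mathcal E$ is at most $(1-1/T)^{-T}e^{3N_k}\le4e^{3N_k}$. This proves (b).

For $k=0$, modify $\mathbb Q_1$ once more. At each commit of layer $0$, draw $\bar\theta$ uniformly from $(T^{-1}\mathbb Z\cap[-T,T])^d$. Now no reward is read, so (a) holds.

The grid contains the true rounded estimate because $\|\hat\theta_0\|\le T$, and it has at most $e^{d\Lambda}$ points. Layer $0$ commits at most $d\log_2(1+T)\le d\Lambda$ times. The density ratio grows by a factor of at most $e^{d^2\Lambda^2}$, which proves (b) with $N_0=N_1+d^2\Lambda^2$. ∎

### B.6 The last layer stays accurate

**Lemma B.5.** *Outside an event of probability $4(m+T)e^{-\Lambda}$, the event $\mathcal E$ implies that $N_1\le d^2\Lambda^2$ and that $|\hat\theta_m-\vartheta|_K\le\Lambda+7$ at step 1 of every round.*

*Proof.* Fix $k<m$ and take $p$ from Lemma B.2(b). Let $p'$ and $\zeta'$ be the restrictions of $p$ and $\zeta$ to the round coordinates. Set
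$$\Phi=\exp\big(\tfrac12\langle\zeta',p'\rangle-\tfrac18\|p'\|^2\big).$$
By Lemma B.4(a) and Hoeffding's lemma, $\mathbb E_{\mathbb Q_k}\Phi\le1$. By Lemma B.4(b) and Markov's inequality, outside probability $4e^{-\Lambda}$ the event $\mathcal E$ implies $\log\Phi\le3N_k+\Lambda$.

The round coordinates contribute $4\log\Phi$ to the right side of (5.2). The ridge coordinates contribute at most $2(m+1)\|\vartheta\|^2\le2\Lambda$. This proves (5.3), and we take a union bound over $k$.

For $k=0$, (5.3) reads $13N_1\le12d^2\Lambda^2+6\Lambda$, so $N_1\le d^2\Lambda^2$. For $k\ge1$, it gives $N_{k+1}\le N_k/2+\Lambda/4$. By the choice of $m$,
$$N_m\le2^{1-m}d^2\Lambda^2+\Lambda/2<\Lambda.$$
Every correction has weight at least $\Lambda$, so $N_m=0$.

Next work under $\mathbb Q_m$. Condition on the public record and fix a calibrated round. Write
$$\hat\theta_m-\vartheta=\xi-V_m^{-1}\vartheta,\qquad \xi=V_m^{-1}\sum_sX_s\zeta_s,$$
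where the sum is over the committed rounds of layer $m$. Since $V_m^{-1}\preceq S$ and $V_m\succeq I_d$, (5.1) gives $|V_m^{-1}\vartheta|_K\le1$.

The $\zeta_s$ are independent, centered, and lie in $[-2,2]$. The expectation of a convex function does not decrease when each is replaced by twice an independent uniform sign. For a standard normal $\gamma$,
$$2\operatorname{sign}\gamma=\mathbb E\big[\sqrt{2\pi}\,\gamma\mid\operatorname{sign}\gamma\big],$$
so by Jensen's inequality we may then replace each of these by an independent copy of $\sqrt{2\pi}\,\gamma$. The resulting Gaussian vector has covariance at most $2\pi S$. Adding independent Gaussian noise raises the covariance to exactly $2\pi S$, again without decreasing the expectation. Using (F1) and (5.1),
$$\mathbb E\,e^{|\xi|_K}\le\mathbb E\,e^{\sqrt{2\pi}\,|S^{1/2}G|_K}\le e^{\sqrt{2\pi}+\pi}\le e^6.$$

So, with $\mathbb Q_m$-probability at least $1-Te^{-\Lambda}$, every calibrated round has $|\hat\theta_m-\vartheta|_K\le\Lambda+7$. Apply Lemma B.4(b) with $k=m$ and $\Phi$ the indicator of a violation. The $\mathbb P$-probability of a violation together with $\mathcal E\cap\{N_m=0\}$ is at most $4Te^{-\Lambda}$. ∎

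### B.7 Regret and oracle count

We work on the event where the coupling of Appendix B.1 succeeds, $\mathcal E$ and the conclusions of Lemma B.5 hold, and $\|G_i\|\le\rho$ for every proposal draw. Its complement has probability at most
$$\big[T+T(1+4d\Lambda+2\Lambda)+4(m+T)\big]e^{-\Lambda}\le8T^3e^{-\Lambda}\le\delta.$$

**Quiet rounds.** By (5.1), the rounding error satisfies
$$|\hat\theta_0-\bar\theta|_K\le\|\hat\theta_0-\bar\theta\|_{V_0}\le\frac{\sqrt{d(T+1)}}{2T}\le1.$$
In a quiet round, (4.3) and Lemma B.5 therefore give
$$|\vartheta-c|_K\le(\Lambda+7)+1+m\tau\le\beta/4.$$
By Definition 4.1, this means that
$$|\langle\vartheta-c,x-a\rangle|\le\tfrac12\big(\varepsilon+\Delta(x)\big)\qquad\text{for all }x\in A_t.$$
Apply this to an optimal action $x^*$ and to $X_t$:
$$\langle\vartheta,x^*-a\rangle\le\tfrac12\varepsilon,\qquad\langle\vartheta,a-X_t\rangle\le\tfrac12\varepsilon+\tfrac32\Delta(X_t).$$

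For each proposal, the choice of $X_t$ gives
$$\langle q_i^\pm,x_i^\pm-a\rangle+\Delta(x_i^\pm)=\pm\beta\langle S^{1/2}G_i,x_i^\pm-a\rangle\le2\beta\rho\|X_t\|_S.$$
Both terms on the left are nonnegative, and $\Delta(a)=0$. Hence $\varepsilon-1/T$ and $\Delta(X_t)$ are each at most $2\beta\rho\|X_t\|_S$. The regret of a quiet round is thus at most
$$B\big(1/T+5\beta\rho\|X_t\|_S\big).$$

**Summing over rounds.** Let $\widetilde V_k$ be $V_k$ with the pending rounds included. At the start of a round, $V_k\preceq\widetilde V_k$ and $\det\widetilde V_k\le2\det V_k$, so $\widetilde V_k\preceq2V_k$. If round $t$ is assigned to layer $k$, then
$$\|X_t\|_S^2\le(m+1)\|X_t\|_{V_k^{-1}}^2\le4(m+1)\log\big(1+\|X_t\|_{\widetilde V_k^{-1}}^2\big).$$
The logarithm is the increase in $\log\det\widetilde V_k$. In each layer these increases total at most $d\log(1+T)\le d\Lambda/4$. Hence
$$\sum_{t=1}^T\|X_t\|_S^2\le(m+1)^2d\Lambda.$$

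At most $N_1/\Lambda\le d^2\Lambda$ rounds are not quiet, and each costs at most $2$. By Cauchy–Schwarz,
$$R_T\le2d^2\Lambda+B+5B\beta\rho\,(m+1)\sqrt{d\Lambda T}.$$
Substituting the parameters and using $d^2\le d\sqrt T$ proves (i).

**Oracle calls.** Steps 1 and 2 use at most $1+4\Lambda+2m\le7\Lambda$ plain calls.

In the plain implementation, a correction of weight $\omega_j$ uses at most $\Lambda\sum_{i\le j}8\omega_i\le16\Lambda\omega_j$ further calls. On $\mathcal E$ every violation ends in a correction, so these calls total at most $16\Lambda N_1$. Lemmas B.2(c) and B.5 give (ii).

In the constrained implementation, step 3 always uses at most $640\Lambda^2(J+1)$ calls, each with at most $2d$ halfspaces. This gives (iii).

Between calls, the algorithm only performs linear algebra on $O(\Lambda)$ matrices and vectors of dimension $d$. ∎
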